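# Exact Rank-1 NMF for Missing Data with KL Divergence Is PosSLP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of exact rank-1 non-negative matrix factorization (NMF) with missing values under the KL divergence. Ghalamkari and Sugiyama solved this problem by a closed formula when the missing values are grid-like. We show that, for general patterns, deciding which of two rows has the larger factor is equivalent to PosSLP, the problem of testing whether an arithmetic circuit computes a positive integer. This holds even if every row and column has at most three missing values and all observed entries are 1 except for a single 2. The hardness extends to Sinkhorn limits of 0/1 matrices with at most three zeros per row and column, whereas two zeros allow a polynomial-time algorithm. Unconditionally, with $k\le n$ missing values in an $n\times n$ matrix of 1s and 2s, the smallest possible relative gap between two distinct row factors is $n^{-2^{\Theta(k)}}$.

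## 1 INTRODUCTION

Rank-1 NMF summarizes a table by one factor for each row and one for each column. When entries are missing, its difficulty depends on the cost function. The least squares version is NP-hard (Gillis and Glineur, 2011). For the KL divergence, Ghalamkari and Sugiyama (2022) extended the formula for complete matrices (Ho and Van Dooren, 2008) to missing values that fill a submatrix. On other patterns their method, A1GM, discards observations and gives up exactness. We ask how far exact solution can be extended.

The algebraic side of this question has been studied in statistics. The optimum is a rational function of the data exactly when every cycle of length at least six in the graph of observed positions has at least two chords (Coons and Sullivant, 2021). In general the optimum solves a matrix scaling problem. Degrees and defining polynomials of such problems are studied by Nathanson (2019), Clarke et al. (2023) and Rowland and Wu (2024). On the numerical side, scalings can be approximated in time polynomial in the input size and the number of digits (Kalantari and Khachiyan, 1996; Linial et al., 2000).

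However, these results do not say whether the rows can be sorted by their optimal factors in polynomial time. We show that one such comparison is equivalent to PosSLP. This problem captures polynomial time with exact arithmetic at unit cost, and the sum-of-square-roots problem reduces to it (Allender et al., 2009). It lies in $\mathrm{BPP}^{\mathrm{PP}}$ (Meiburg, 2026) but is not known to be in NP. Under a conjecture on radicals of polynomials, $\mathrm{PosSLP}\in\mathrm{BPP}$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$ (Bürgisser and Jindal, 2023). To our knowledge, no such hardness result was known for matrix scaling, even for general rational matrices.

The closest results are the PosSLP-hardness of semidefinite feasibility (Tarasov and Vyalyi, 2008) and of extinction probabilities of branching processes (Etessami and Yannakakis, 2009). There, gates can be written into the constraints or equations. Our instances have no coefficients to tune, and each missing value couples its row and column in both directions, so every gate disturbs its own inputs.

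We store a number as the difference between two almost equal factors. Four further rows or columns multiply two such differences. Within each layer of the construction all gates have almost the same gain, so the gain never needs to be known. The multiplier follows the cross-coupled design of Gilbert (1968) and the four-neuron product of Lin et al. (2017). We control Taylor errors by computing at a doubly exponentially small scale, as Miltzow and Schmiermann (2021) do. The matching upper bound follows the Newton argument of Etessami et al. (2012).

Our contributions are the following:

- We prove that comparing two optimal factors is PosSLP-complete, already with three missing values per row and column and almost constant data.
- For data with equal row and column sums, we show that the problem is in P with two missing values per row and column, and PosSLP-complete with three.
- We construct explicit instances with doubly exponentially close factors and prove a matching separation bound.

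### 1.1 Notation and problem setup

We write $S(\cdot)$ for the sum of entries, $\circ$ for the element-wise product, and $(\boldsymbol w\otimes\boldsymbol h)_{ij}=w_ih_j$. A *line* is a row or a column.

**Rank-1 missing NMF.** An instance is a matrix $\mathbf X$ with a mask $\mathbf\Phi\in\{0,1\}^{I\times J}$, whose zeros mark the missing values. The observed entries are positive rationals, and the observed positions form a connected bipartite graph on the lines. The task is to minimize
$$\sum_{\mathbf\Phi_{ij}=1}\Big\{\mathbf X_{ij}\log\frac{\mathbf X_{ij}}{w_ih_j}-\mathbf X_{ij}+w_ih_j\Big\}.$$
Let $\boldsymbol z=(\boldsymbol w,\boldsymbol h)$, indexed by lines, and let $r_v$ be the sum of the observed entries in line $v$. Each term of the cost is strictly convex and coercive in $\log w_i+\log h_j$. Hence the optimal matrix $\boldsymbol w\otimes\boldsymbol h$ exists and is unique, and a positive vector $\boldsymbol z$ is optimal if and only if
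$$z_v\sum_{u:\ uv\text{ observed}}z_u=r_v\quad\text{for every line }v.\tag{1}$$
The problem **Compare** asks, given an instance and two rows $i,i'$, whether $w_i>w_{i'}$ at the optimum.

**PosSLP.** The input is a program $x_0=1,x_1,\dots,x_{L-1}$ in which each later $x_t$ is the sum, difference or product of two earlier values. The question is whether $x_{L-1}>0$. A problem is *PosSLP-complete* if it is equivalent to PosSLP under polynomial-time many-one reductions.

**A separation bound.** Suppose that $\xi$ is the only real number satisfying an existential formula with $\kappa$ quantified variables and $O(\kappa)$ integer polynomials of degree at most 2, with $b$-bit coefficients. By quantifier elimination (Basu et al., 2006, Theorem 14.16), $\xi$ is a root of a non-zero integer polynomial whose coefficients have $b2^{O(\kappa)}$ bits. Cauchy's root bound then gives
$$\xi=0\quad\text{or}\quad|\xi|\ge 2^{-b2^{O(\kappa)}}.\tag{2}$$

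## 2 THE COMPLEXITY OF THE EXACT SOLUTION

Section 2.1 contains the main reduction. Section 2.2 gives the upper bound and examines the limits of the construction.

### 2.1 Hardness with three missing values per line

**Theorem 1 (completeness).** *Compare is PosSLP-complete. It remains so for $n\times n$ matrices with at most three missing values in every line, in each of the following cases:*

*(a) all observed entries are 1, except for a single 2;*

*(b) all observed entries are 1 or 2, and every line has sum $n$.*

We prove hardness in Sections 2.1.1–2.1.3. The proofs of the propositions are in Appendix A. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $n\ge n_0$ for a sufficiently large absolute constant $n_0$.

#### 2.1.1 Equations on the graph of missing values

Let $H$ be the bipartite graph on the lines whose edges are the *missing* positions. Let $N_v$ be the sum of $z_u$ over the neighbors $u$ of $v$ in $H$. Rescale the factors so that $S(\boldsymbol w)=S(\boldsymbol h)$, and call this number $S$. Equation (1) becomes
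$$\frac{r_v}{z_v}=S-N_v.\tag{3}$$

**Proposition 1 (size of the factors).** *If the matrix is $n\times n$, the graph $H$ has maximum degree at most 3, and $|r_v-n|\le3$ for all $v$, then $S=n+O(1)$ and $z_v=1+O(1/n)$ for all $v$.*

Disjoint sets of lines $V_0,\dots,V_\ell$ are *layers* if the following holds for every $l\ge1$, with $V_{\ell+1}=\emptyset$. All neighbors of a vertex $v\in V_l$ lie in $V_{l-1}\cup V_{l+1}$. Moreover, $r_v$ and the numbers of neighbors in these two sets depend only on $l$. The *spread* of a layer is $\delta_l=\max_{u,v\in V_l}|z_u-z_v|$.

**Proposition 2 (monotonicity of the spread).** *Under the assumptions of Proposition 1, $\delta_\ell\le\dots\le\delta_1\le\delta_0=O(1/n)$.*

#### 2.1.2 Modeling a circuit by missing values

**Definition 1 (regular circuit).** A regular circuit has stages $0,\dots,m$. Stage $j$ has $W_j$ gates, where $W_0=1$ and $W_{j+1}\in\{W_j,2W_j\}$. A gate of stage $j<m$ has $4W_{j+1}/W_j$ *ports*, and a gate of stage $m$ has four.

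A gate $g$ of stage $j\ge1$ has two *products* $(a,b,\sigma)$ and $(a',b',\sigma')$. Here $a,b,a',b'$ are ports of stage $j-1$ and $\sigma,\sigma'\in\{\pm1\}$. Every port of stage $j-1$ is used exactly once. The gate of stage 0 has value 1, a port has the value of its gate, and
$$\operatorname{val}(g)=\sigma\operatorname{val}(a)\operatorname{val}(b)+\sigma'\operatorname{val}(a')\operatorname{val}(b').$$

**Proposition 3 (normal form).** *From an instance of PosSLP one can construct, in polynomial time, a regular circuit with an output port in its last stage. The value of this port is a non-zero integer, and it is positive exactly for yes-instances.*

We associate a tree $T_g$ with each gate $g$. Start with a complete binary tree whose leaves are the ports of $g$. In stage 0 this is all of $T_g$, and we call its root $o$. In later stages, join the root to a new *sum vertex*, and join the sum vertex to two new *inputs*, one for each product.

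The *graph of the circuit* consists of the following parts.

- Each $T_g$ appears in two copies. The copies of a vertex $v$ are $v^+$ and $v^-$.
- Each product $(a,b,\sigma)$, with input $p$, has four *middle vertices* indexed by $s,t\in\{\pm1\}$. The middle vertex $(s,t)$ is adjacent to $a^{s}$, $b^{t}$ and $p^{\sigma st}$.

Let $V_l$ be the set of vertices at distance $l$ from $\{o^+,o^-\}$. Each $V_l$ consists of vertices of one kind from one stage. A middle vertex, input or sum vertex has two neighbors in the previous set and one in the next. Every other vertex outside $V_0$ has one in the previous set and two in the next, except that the last ports have none in the next. Thus the graph is bipartite and has maximum degree 3.

We turn it into an instance in two ways. In both, we add isolated vertices so that each side has $n\ge n_0$ vertices, at least one of them isolated. The rows are the side containing the last ports.

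**Case (a).** Let $H$ be the graph of the circuit. Put a 2 where $o^+$ crosses one fully observed line, and 1 at all other observed positions.

**Case (b).** Attach a pendant vertex to $o^+$, and let $H$ consist of two disjoint copies of the result. For each edge with copies $u_1v_1$ and $u_2v_2$, put a 2 at the positions $u_1v_2$ and $u_2v_1$. Put 1 at all other observed positions. Each line has as many 2s as missing values, so $r_v=n$. We analyze the first copy.

In both cases the $V_l$ are layers, and Propositions 1 and 2 apply.

#### 2.1.3 Derivation of the lower bound

For a tree vertex $v$, define its *signal*
$$d_v=\tfrac12(z_{v^+}-z_{v^-}).$$
Let $M_j$ be the largest $|d_e|$ over the ports $e$ of stage $j$. Let $\varepsilon_j$ be the spread of the layer formed by these ports. The next proposition accounts for all feedback from later stages.

**Proposition 4 (gate law).** *There are numbers $\gamma_j>0$, one for each stage, with the following properties.*

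1. *Every port $e$ of stage 0 satisfies $d_e=\gamma_0d_o(1+O(1/n))$.*
2. *If $e$ is a port of a gate of stage $j\ge1$ with products $(a,b,\sigma)$ and $(a',b',\sigma')$, then*
$$d_e=\gamma_j\big\{\sigma d_ad_b+\sigma'd_{a'}d_{b'}+O(\varepsilon_{j-1}M_{j-1}^2)\big\}.\tag{4}$$
3. *If $j\ge1$ and $W_j=1$, then $\varepsilon_j\le\varepsilon_{j-1}^2$.*

Let $\mathcal C$ be the circuit from Proposition 3, with last stage $m$, and put $q=m+1$. Form a *squaring chain* with stages $0,\dots,q$, one gate per stage, and all signs positive. Its last gate takes the place of the initial gate of $\mathcal C$. We apply Section 2.1.2 to this longer circuit, which gives an instance of polynomial size.

**The first signal is non-zero.** Suppose that $d_o=0$. Then $\delta_0=0$, so $\delta_1=0$ by Proposition 2. Compare (3) at $o^+$ and at $o^-$. In case (a), the right-hand sides agree but $r_{o^+}\ne r_{o^-}$. In case (b), the left-hand sides agree but the pendant vertex makes $N_{o^+}>N_{o^-}$. Both are contradictions, so $d_o\ne0$.

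**The chain makes the spread small.** By Proposition 4, the port signals of stage 0 are non-zero, have a common sign, and are within a factor 2 of each other. Suppose that this holds at stage $j-1$, where $j\le q$. Then $d_ad_b+d_{a'}d_{b'}\ge M_{j-1}^2/2$. With $\tau_j=\gamma_j(d_ad_b+d_{a'}d_{b'})$, Equation (4) gives
$$d_e=\tau_j\big(1+O(\varepsilon_{j-1})\big),\qquad\tau_j>0,\tag{5}$$
for all ports $e$ of stage $j$. Since $\varepsilon_{j-1}=O(1/n)$, the hypothesis holds at stage $j$. Thus (5) holds for $1\le j\le q$, with a constant independent of $j$. Part 3 of Proposition 4 gives
$$\varepsilon_j\le\varepsilon_0^{2^j}\qquad(0\le j\le q).\tag{6}$$
Put $\varepsilon=\varepsilon_0^{2^m}$. By Proposition 2, $\varepsilon_j\le\varepsilon$ for all $j\ge q-1$.

**The remaining stages evaluate $\mathcal C$.** Define $\tau_j=\gamma_j\tau_{j-1}^2>0$ for $j>q$. Let $K$ bound the constants in (4) and (5), and put $U_j=10^{2^j-1}$. For $j\le m$ we have
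$$K\varepsilon U_j\le K(10\varepsilon_0)^{2^m}<1.\tag{7}$$
We claim that each port $e$ of stage $q+j$, with its value computed in $\mathcal C$, satisfies
$$|\operatorname{val}(e)|\le U_j,\qquad\Big|\frac{d_e}{\tau_{q+j}}-\operatorname{val}(e)\Big|\le K\varepsilon U_j.$$
For $j=0$ this follows from (5). Assume it for some $j<m$, and write $\eta=K\varepsilon U_j\le1\le U_j$. The next values have modulus at most $2U_j^2\le U_{j+1}$. By (4), the next errors are at most
$$2(2U_j\eta+\eta^2)+K\varepsilon(U_j+\eta)^2\le6U_j\eta+4K\varepsilon U_j^2=K\varepsilon U_{j+1}.$$
This proves the claim.

At the output port $e$, the value is a non-zero integer, and the error is less than 1 by (7). Hence $w_{e^+}>w_{e^-}$ if and only if $\operatorname{val}(e)>0$. This proves hardness in both cases of Theorem 1. $\square$

### 2.2 Sharpness of Theorem 1

#### 2.2.1 General missing values

The following upper bound completes the proof of Theorem 1.

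**Proposition 5 (reduction to PosSLP).** *Given any instance and an affine function with rational coefficients, deciding whether the function is positive at the optimal matrix $\boldsymbol w\otimes\boldsymbol h$ reduces to PosSLP by a polynomial-time many-one reduction.*

For general masks, it is also PosSLP-complete to decide whether one reconstructed entry exceeds 1. To see this, take a hard instance from Section 2.1 and add a column observed only in the two compared rows $i,i'$, with both entries equal to 1.

Put $x=\log(w_i/w_{i'})$. The minimum of the old cost for fixed $x$ is a convex function with a unique minimizer $x^*\neq0$. Optimizing the new column's factor adds $2\log\cosh(x/2)$ to this function. The added term is convex and has derivative zero at 0, so the new minimizer has the sign of $x^*$. The new reconstructed entry in row $i$ is $2w_i/(w_i+w_{i'})$, which therefore exceeds 1 exactly when $x^*>0$.

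#### 2.2.2 Two missing values per line

The number three in Theorem 1(b) cannot be lowered unless PosSLP is in P.

**Theorem 2 (two missing values).** *Compare is in P for square matrices with equal line sums and at most two missing values in every line.*

Here $H$ is a union of paths and cycles. Give a vertex on a path the *type* $(p,q)$, where $p\le q$ count the vertices on its two sides. Give a vertex on a cycle the type $(\infty,\infty)$. Appendix A shows that, for $n\ge n_0$, the order of the factors is the lexicographic order of the types.

**Relation to Sinkhorn limits.** If all $r_v=n$, then (1) says that $\mathbf\Phi\circ(\boldsymbol w\otimes\boldsymbol h)/n$ is the doubly stochastic scaling of $\mathbf\Phi$, known as its Sinkhorn limit. Hence comparing two entries in a column of the Sinkhorn limit is PosSLP-hard for 0/1 matrices with at most three zeros per line. The proof of Theorem 2 uses only $\mathbf\Phi$ and the line sums, so the same comparison is in P with at most two zeros per line.

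## 3 AN EXPLICIT EXAMPLE

The squaring chain alone gives a lower bound that needs no complexity assumption.

**Theorem 3 (smallest gap).** *Let $k$ be sufficiently large and $n\ge k$. Over all $n\times n$ instances with at most $k$ missing values and observed entries in $\{1,2\}$, the smallest non-zero value of $|w_i/w_{i'}-1|$ is $n^{-2^{\Theta(k)}}$.*

*Proof.* The graph of a squaring chain with stages $0,\dots,q$ has $14+28q$ vertices and $12+42q$ edges. Take $q=\lfloor(k-12)/42\rfloor$ and use case (a). For a last port $e$, Equations (5) and (6) give $0<w_{e^+}-w_{e^-}\le\varepsilon_0^{2^q}$. Since $\varepsilon_0=O(1/n)$ and $w_{e^-}\ge1/2$,
$$0<\frac{w_{e^+}}{w_{e^-}}-1\le n^{-2^{q-1}}.\tag{8}$$

Conversely, take any instance in the statement. Let $\Lambda$ consist of $i,i'$ and the at most $2k$ lines with a missing value. Equation (3), which holds for every mask, gives $z_v=r_v/S$ outside $\Lambda$. In the positive unknowns $S$ and $(z_v)_{v\in\Lambda}$, impose $z_v(S-N_v)=r_v$ for $v\in\Lambda$, the equation
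$$S^2=S\sum_{\text{rows }v\in\Lambda}z_v+\sum_{\text{rows }v\notin\Lambda}r_v,$$
and the same equation for columns. Every solution extends to a positive solution of (1). Thus the further equation $z_i=(1+\xi)z_{i'}$ defines $\xi=w_i/w_{i'}-1$ uniquely. Apply (2) with $\kappa=O(k)$ and $b=O(\log n)$. $\square$

The example also rules out writing the solution in the usual exact form. Let $x\in(1,2)$ be the ratio in (8). Let its integer minimal polynomial $P$ have degree $D$ and coefficients of modulus at most $B$. Since $P(1)$ is a non-zero integer,
$$1\le|P(1)-P(x)|\le(x-1)D^2B2^D.$$
Hence $D+\log B=\Omega(2^{k/42}\log n)$. For $k=n$, the coefficient list of $P$ has length $2^{\Omega(n)}$, while the input has $O(n^2)$ bits.

## 4 CONCLUSION

Unless PosSLP is in P, no polynomial-time extension of A1GM can order the optimal factors once three values per line may be missing. This is so even for data that differ from a constant matrix in one entry. For every mask, one call to PosSLP suffices for a comparison.

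The results have two limitations. They concern the bit cost of exact answers, and so do not obstruct fast approximation. They also leave open the complexity of Compare with one or two missing values per line and unequal line sums.

## References

- Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., and Miltersen, P. B. (2009). On the complexity of numerical analysis. *SIAM J. Comput.* 38.
- Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- Bürgisser, P. and Jindal, G. (2023). On the hardness of PosSLP. arXiv:2307.08008.
- Clarke, O., Hoşten, S., Kushnerchuk, N., and Oldekop, J. (2023). Matroid stratification of ML degrees of independence models. arXiv:2312.10010.
- Coons, J. I. and Sullivant, S. (2021). Quasi-independence models with rational maximum likelihood estimator. *J. Symbolic Comput.* 104.
- Etessami, K., Stewart, A., and Yannakakis, M. (2012). Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. arXiv:1201.2374.
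- Etessami, K. and Yannakakis, M. (2009). Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* 56.
- Ghalamkari, K. and Sugiyama, M. (2022). Fast rank-1 NMF for missing data with KL divergence. *AISTATS*. arXiv:2110.12595.
- Gilbert, B. (1968). A precise four-quadrant multiplier with subnanosecond response. *IEEE J. Solid-State Circuits* 3.
- Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32.
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Ho, N.-D. and Van Dooren, P. (2008). Non-negative matrix factorization with fixed row and column sums. *Linear Algebra Appl.* 429.
- Kalantari, B. and Khachiyan, L. (1996). On the complexity of nonnegative-matrix scaling. *Linear Algebra Appl.* 240.
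- Lin, H. W., Tegmark, M., and Rolnick, D. (2017). Why does deep and cheap learning work so well? *J. Stat. Phys.* 168.
- Linial, N., Samorodnitsky, A., and Wigderson, A. (2000). A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica* 20.
- Meiburg, A. (2026). $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514.
- Miltzow, T. and Schmiermann, R. F. (2021). On classifying continuous constraint satisfaction problems. *FOCS*.
- Nathanson, M. B. (2019). Matrix scaling, explicit Sinkhorn limits, and arithmetic. arXiv:1902.04544.
- Rowland, E. and Wu, J. (2024). The entries of the Sinkhorn limit of an $m\times n$ matrix. arXiv:2409.02789.
- Tarasov, S. P. and Vyalyi, M. N. (2008). Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* 156.

## A Proofs

### Proof of Proposition 1

Treat $S\in[n-10,n+10]$ as a parameter. The map $\boldsymbol z\mapsto(r_v/(S-N_v))_v$ sends $[1/2,2]^{2n}$ into itself and has Lipschitz constant $O(1/n)$ in the maximum norm. Its unique fixed point is continuous in $S$ and has entries $1+O(1/n)$.

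At $S=n-10$ all entries exceed 1, so $S(\boldsymbol w)>S$. At $S=n+10$ all entries are at most $(n+3)/(n+4)$, so $S(\boldsymbol w)<S$. Hence $S(\boldsymbol w)=S$ for some value in between.

Summing $z_v(S-N_v)=r_v$ over the rows gives
$$S\cdot S(\boldsymbol w)=S(\mathbf\Phi\circ\mathbf X)+\sum_{uv\in H}z_uz_v.$$
Summing over the columns gives the same expression for $S\cdot S(\boldsymbol h)$. Thus $S(\boldsymbol h)=S$ as well. The fixed point therefore satisfies (1) and is the optimum. $\square$

### Proof of Proposition 2

For $u,v\in V_l$ with $l\ge1$, Equation (3) gives $z_u-z_v=z_uz_v(N_u-N_v)/r_v$. Pair the neighbors of $u$ with those of $v$ within each adjacent layer. With $\delta_{\ell+1}=0$, we obtain
$$\delta_l\le\frac4n(\delta_{l-1}+\delta_{l+1}).$$
Thus $\delta_{l+1}\le\delta_l$ implies $\delta_l\le\delta_{l-1}$, and backward induction applies. Proposition 1 bounds $\delta_0$. $\square$

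### Proof of Proposition 3

Replace the output $x$ of the program by $2x-1$, and let $L$ be the new length. Let $W$ be the least power of two with $W\ge L^2+L+1$.

Begin with $\log_2W$ doubling stages in which all signs are positive. The resulting $W$ gates have a common positive value $c$. All later stages have width $W$. In the next stage, each gate takes the four ports of one previous gate. Use signs $(+,+)$ for $L+1$ gates and $(+,-)$ for the others, which gives the values $2c^2$ and 0.

Dividing the values of one stage by a positive constant divides each later stage by a positive constant. To determine signs, we may therefore treat these values as 1 and 0. We now have a gate holding $x_0$, another $L$ gates holding 1, and at least $L^2$ gates holding 0.

Suppose that a stage holds $x_0,\dots,x_{t-1}$, together with $L$ ones and at least $L$ zeros, where $t\le L-1$. In the next stage, form

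- the gates $x_i\cdot1+0\cdot0$ for $i<t$;
- $L$ gates $1\cdot1+0\cdot0$;
- one gate $x_ix_{i'}+0\cdot0$ or $x_i\cdot1\pm x_{i'}\cdot1$ that computes $x_t$.

These use at most three ports of each $x_i$ and at most $t+2L+2\le4L$ ports of the ones. They use at most $2(t+L+1)\le4L$ ports of zeros, which we take from $L$ zero gates. Reproduce each other zero gate from its own four ports. The number of unused ports is a multiple of four, and we group them arbitrarily into the remaining gates.

Each step spends $L$ zeros, so the supply suffices. The true value of the gate holding $x_{L-1}$ is an integer and a positive multiple of $2x-1$. Any of its ports serves as the output. $\square$

### Proof of Proposition 4

Fix $j\ge1$, and write $\varepsilon=\varepsilon_{j-1}$ and $M=M_{j-1}$. By Proposition 2, $\varepsilon=O(1/n)$ bounds all spreads, and hence all signals, from the ports of stage $j-1$ onward. Call a positive quantity *uniform* if any two of its values within one layer have ratio $1+O(\varepsilon)$.

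**Eliminating the middle vertices.** Take a product $(a,b,\sigma)$ of stage $j$ or $j+1$, with input $p$. Put
$$\alpha=d_a,\quad\beta=d_b,\quad\pi=\sigma d_p,\quad R=S-\tfrac12\sum_{v\in\{a,b,p\}}(z_{v^+}+z_{v^-}).$$
Then $R=n+O(1)$, and $R$ is uniform. By (3), the four middle vertices have the values
$$z_{st}=\frac{r}{R-s\alpha-t\beta-st\pi},$$
where $r$ is their common line sum. The product of the four denominators is
$$\Delta=R^4+\alpha^4+\beta^4+\pi^4-2R^2(\alpha^2+\beta^2+\pi^2)-2(\alpha^2\beta^2+\alpha^2\pi^2+\beta^2\pi^2)-8R\alpha\beta\pi.$$
Differentiating $\log\Delta$ with respect to $\pi$ and $\alpha$ gives the exact identities
$$\tfrac12\sum_{s,t}st\,z_{st}=\frac{2r}{\Delta}\big\{(R^2+\alpha^2+\beta^2-\pi^2)\pi+2R\alpha\beta\big\},$$
$$\tfrac12\sum_{s,t}s\,z_{st}=\frac{2r}{\Delta}\big\{(R^2+\beta^2+\pi^2-\alpha^2)\alpha+2R\beta\pi\big\}.$$
Hence the middle vertices contribute
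$$\lambda_pd_p+\sigma\nu\,d_ad_b\ \text{ to }\ \tfrac12(N_{p^+}-N_{p^-}),\qquad\lambda_ad_a+\sigma\nu\,d_bd_p\ \text{ to }\ \tfrac12(N_{a^+}-N_{a^-}),$$
and symmetrically for $b$. Here $\nu=4rR/\Delta=4rR^{-3}(1+O(\varepsilon))$, and each $\lambda$ equals $2rR^{-2}(1+O(\varepsilon))$. These coefficients are uniform, with $\nu=\Theta(n^{-2})$ and $\lambda=\Theta(n^{-1})$.

**A linear system on each tree.** Let $g$ be a gate of stage $j$, and let $\mathbf A$ be the adjacency matrix of $T_g$. Set $\lambda_v=0$ at vertices with no adjacent middle vertex. Subtracting (3) at $v^+$ from (3) at $v^-$ gives
$$(\mathbf D-\mathbf A)\boldsymbol d=\boldsymbol f,\qquad D_v=\frac{r_{v^+}}{z_{v^+}z_{v^-}}-\lambda_v=n+O(1),$$
where $\mathbf D$ is diagonal and $D_v$ is uniform.

At an input, $f_p=\sigma\nu d_ad_b$. At a port, $|f_e|=O(n^{-2}\varepsilon M_j)$. Indeed, $f_e$ is zero in the last stage, and otherwise it is $\pm\nu$ times a port signal of stage $j$ times an input signal of stage $j+1$. All other entries of $\boldsymbol f$ vanish.

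**The inverse matrix.** The Neumann series for $\mathbf G=(\mathbf D-\mathbf A)^{-1}$ is
$$\mathbf G_{uv}=\sum_{\text{walks }u=v_0,\dots,v_l=v}\ \prod_{i=0}^l\frac1{D_{v_i}}.\tag{9}$$
There are at most $3^l$ walks of length $l$ from $u$, each of weight at most $(2/n)^{l+1}$. The tree has bounded diameter, so $\mathbf G_{uv}=\Theta(n^{-\operatorname{dist}(u,v)-1})$.

Replace each $D_v$ by its value at one fixed vertex of the same layer. The resulting inverse $\overline{\mathbf G}$ is the same for all gates of stage $j$. The replacement multiplies the weight of a walk of length $l$ by $(1+O(\varepsilon))^{l+1}=1+O(2^l\varepsilon)$. Summing over $l\ge\operatorname{dist}(u,v)$ shows that $\mathbf G_{uv}=\overline{\mathbf G}_{uv}(1+O(\varepsilon))$.

The layer-preserving automorphisms of $T_g$ act transitively on pairs consisting of a port $e$ and an input $p$. Thus $\overline{\mathbf G}_{ep}$ is a single number. Let $\gamma_j$ be this number times the coefficient $\nu$ of one fixed product of stage $j$. Then $0<\gamma_j<1/3$.

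**The three assertions.** From $\boldsymbol d=\mathbf G\boldsymbol f$ we obtain
$$d_e=\gamma_j\big\{\sigma d_ad_b+\sigma'd_{a'}d_{b'}+O(\varepsilon M^2)\big\}+O(\varepsilon M_j).$$
Taking the maximum over all ports of stage $j$ gives $M_j\le3\gamma_jM^2$. Substituting this bound into the last term proves (4).

Next, all entries of $\boldsymbol f$ are $O(n^{-2}M^2)$, so every signal in $T_g$ is $O(n^{-3}M^2)$. If $W_j=1$, the two copies of the root form a whole layer. Its spread is therefore at most $M^2\le\varepsilon^2$, and Proposition 2 gives $\varepsilon_j\le\varepsilon^2$.

For stage 0, apply the same argument to the forest $T_g-o$, with $\varepsilon=\delta_0$. Now $\boldsymbol f$ equals $d_o$ at the two children of $o$, and it obeys the same bound as before at the ports. Let $\gamma_0$ be the common value of $\overline{\mathbf G}$ between a port and the child of $o$ above it. Then
$$d_e=\gamma_0d_o(1+O(\varepsilon))+O(\varepsilon M_0).$$
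Hence $M_0\le2\gamma_0|d_o|$, and the first assertion follows. $\square$

### Proof of Proposition 5

Rescale the data and the affine function so that the observed entries are integers, with total $T\ge2$. Put $\kappa=I+J$, and use the normalization $h_1=1$. Below, "poly" means a polynomial in the input length.

**Bounds on the optimum.** Put $\varphi_i=\log w_i$ on rows and $\varphi_j=-\log h_j$ on columns. Suppose that a non-empty proper set $U$ of lines satisfies $\varphi_u-\varphi_v>\log T$ for all $u\in U$ and $v\notin U$. No observed position has its row in $U$ and its column outside, since its fitted value would exceed $T$.

Subtract the equations (1) for the rows in $U$ from those for the columns in $U$. It follows that the observed entries with column in $U$ and row outside have the same sum as their fitted values. The first sum is at least 1 by connectivity. The second has at most $T$ terms, each less than $1/T$. This is a contradiction.

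Thus consecutive values of $\varphi$ differ by at most $\log T$, and the optimum $\boldsymbol z^*$ has all entries in $[T^{-\kappa},T^\kappa]$.

**A starting point.** In the variables $\log z_v$, the cost is convex. Its Hessian $\mathbf Q(\boldsymbol z)$ has the quadratic form
$$\sum_{uv\text{ observed}}z_uz_v(y_u+y_v)^2,$$
where $\boldsymbol y$ vanishes at column 1. Summing along paths from that column shows that the least eigenvalue is at least $(\min_vz_v)^2/\kappa^2$.

On the box $T^{-\kappa}/2\le z_v\le2T^\kappa$, this eigenvalue is at least $2^{-\mathrm{poly}}$. There the cost and its gradient are bounded by $2^{\mathrm{poly}}$ and can be evaluated to $b$ bits in time polynomial in $b$ and the input length. The ellipsoid method minimizes such a convex function over a box, to additive error $2^{-b}$, in polynomial time (Grötschel et al., 1988). By strong convexity, we can therefore approximate $\boldsymbol z^*$ to any polynomial number of bits.

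**Newton's method.** Omit the equation of column 1 from (1). The remaining equations are quadratic, with Jacobian $\mathbf Q(\boldsymbol z)\operatorname{diag}(\boldsymbol z)^{-1}$. Hence there is an explicit $K=2^{\mathrm{poly}}\ge T^\kappa$ such that a Newton step from a point of the box satisfies
$$\|\boldsymbol z_{\rm new}-\boldsymbol z^*\|\le K\|\boldsymbol z-\boldsymbol z^*\|^2.$$
Start from a rational point within $1/(2K)$ of $\boldsymbol z^*$. The iterates stay in the box, and the error after $t$ steps is at most $2^{-2^t}$. Since $\mathbf Q$ is positive definite, Gaussian elimination needs no pivoting. Each step is thus an arithmetic circuit of polynomial size with non-zero divisors.

Let $\xi$ be the value of the affine function at the optimum. By (2), either $\xi=0$ or $|\xi|\ge\eta$, where $\eta=2^{-2^{\mathrm{poly}}}$ is obtained by repeated squaring. Polynomially many Newton steps give a circuit for a number $\tilde\xi$ with $|\tilde\xi-\xi|<\eta/2$. Then $\xi>0$ if and only if $\tilde\xi-\eta/2>0$.

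Finally, remove divisions by carrying a numerator and a denominator through every gate. The product of the last numerator and denominator is the required instance of PosSLP. $\square$

### Proof of Theorem 2

Rescale the data so that all $r_v=n$. The order of the factors then depends only on the mask, so a finite table handles $n<n_0$. Let $n\ge n_0$, and fix the value $S$ from Proposition 1.

For $0\le p,q\le\infty$, consider (3) on the path formed by the integers from $-p$ to $q$. By the contraction argument of Proposition 1, it has a unique solution $\boldsymbol z^{p,q}$ with entries in $[1/2,2]$, and these entries are $1+O(1/n)$. Put $Z(p,q)=z^{p,q}_0$, so that $Z(p,q)=Z(q,p)$. The solution for $p=q=\infty$ is constant, and it also solves (3) on any cycle. Thus a line of type $(p,q)$ has factor $Z(p,q)$.

Let $q\le2n$ and $q<q'\le\infty$, with $p$ arbitrary. On the shorter path, the difference $\boldsymbol y=\boldsymbol z^{p,q'}-\boldsymbol z^{p,q}$ satisfies $(\mathbf D-\mathbf A)\boldsymbol y=\boldsymbol f$. Here $\mathbf A$ is the adjacency matrix of that path and $D_v=n/(z_v^{p,q}z_v^{p,q'})=n+O(1)$. The only non-zero entry of $\boldsymbol f$ is $f_q=z^{p,q'}_{q+1}=\Theta(1)$.

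Apply (9), which converges in the maximum norm on infinite paths as well. Since $q\le2n$, the direct walk from 0 to $q$ has weight $\Theta(n^{-q-1})$. There are at most $\binom{q+2t}{t}\le(3(q+2))^t$ walks of length $q+2t$, each of weight $O(n^{-q-1}(2/n)^{2t})$. Therefore
$$Z(p,q')-Z(p,q)=\Theta(n^{-q-1})>0.\tag{10}$$

This orders types with the same first coordinate. For types $(p,q)$ and $(p',q')$ with $p<p'$, symmetry and (10) give
$$\begin{aligned}Z(p',q')-Z(p,q)&\ge Z(p+1,p+1)-Z(p,\infty)\\&=\{Z(p+1,p+1)-Z(p+1,p)\}-\{Z(p,\infty)-Z(p,p+1)\}.\end{aligned}$$
The first difference is $\Theta(n^{-p-1})$ and the second is $\Theta(n^{-p-2})$, so the total is positive. The factors are thus ordered lexicographically by type, and the types are found by traversing $H$. $\square$
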